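# A VARIABLE METRIC METHOD OF CENTRES FOR CONVEX MINIMIZATION WITH SUBCUBIC ARITHMETIC COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized method for minimizing a Lipschitz convex function of $N$ variables from its exact values and subgradients. With high probability it reaches accuracy $\varepsilon$ using $N\,\mathrm{polylog}(N/\varepsilon)$ evaluations and $N^{11/4+\eta}\,\mathrm{polylog}(N/\varepsilon)$ operations of exact real arithmetic, for any fixed $\eta>0$. The number of evaluations is optimal up to logarithmic factors, and the exponent of $N$ in the arithmetic cost is lowered from 3 to about 2.75. The method uses fast matrix multiplication.

## INTRODUCTION

This paper concerns the minimization of $f$ subject to $h(x)\le0$, where $f,h:\mathbb R^N\to\mathbb R$ are convex, Lipschitz, and known only through subroutines that return values and subgradients.

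Kiwiel (1981) treated this problem, without convexity, by combining the method of centres with a small bundle of subgradients and the space dilations of Shor (1979). His aim was to have the speed of a variable metric while keeping the iterations cheap. He achieved the latter by limiting the bundle and the number of stored dilations, and he gave no rate of convergence. We ask how cheap an iteration can be if the nearly optimal rate is to be kept.

For $\varepsilon\le1/N$, order $N\ln(1/\varepsilon)$ evaluations are necessary (Nemirovsky and Yudin 1983). Vaidya (1996) attained this order at the price of a matrix inversion per step. Lee, Sidford and Wong (2015) reduced the total arithmetic to $N^3$ times logarithmic factors, and Jiang, Lee, Song and Wong (2020) reduced it to $O(N^3\ln(N/\varepsilon))$. Obozov and Gasnikov (2026) obtain quadratic work per iteration deterministically. To our knowledge these are the best published bounds.

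All these methods apply a dense matrix to each new subgradient before the next one is requested, which alone costs $N^2$ operations. Jiang et al. (2020, Conjecture 1.7) conjecture that cubic time is necessary for the feasibility problem with a separation oracle. We show that it is not necessary for minimization when function values are available.

**Main result (Theorem 6.2).** *Let $f$ and $h$ be convex and 1-Lipschitz on $\mathbb R^N$, and let the problem have a solution of norm at most $1/2$, with value $f^*$. Let $\varepsilon,\delta\in(0,1/2]$, put $L=\ln(N/(\varepsilon\delta))$, and fix $\eta>0$. A randomized algorithm finds, with probability at least $1-\delta$, a point with $f(x)\le f^*+\varepsilon$ and $h(x)\le\varepsilon$, using*
$$O(NL^4)\ \text{evaluations and}\quad O(N^{11/4+\eta}L^6)\ \text{further operations.}$$

An operation is an exact arithmetic operation, comparison or square root of real numbers, or the drawing of a standard normal variable. We make no claim about bit complexity. Our powers of $L$ are higher than those of the earlier methods, so the gain is in the dependence on the dimension. The conjecture for a bare separation oracle is not settled here.

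Section 2 collects definitions and three lemmas. The algorithm is stated in sec. 3 and related to earlier work in sec. 4. Its steps are counted in sec. 5 and its arithmetic in sec. 6.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

Let $N\ge2$. We write $|\cdot|$ for the Euclidean norm and $H[g]=\langle Hg,g\rangle$. A *linearization* of a convex function $\phi$ at $x$ is an affine function $m\le\phi$ with $m(x)=\phi(x)$.

We use two results on matrix multiplication.

- **(M1)** Two $N\times N$ matrices can be multiplied in $O(N^{2.38})$ operations (Coppersmith and Winograd 1990).
- **(M2)** A matrix product whose three dimensions are $N$, $N$ and $O(N^{1/4})$, in any order, costs $O(N^{2+\eta})$ operations for every $\eta>0$ (Coppersmith 1997).

We also use three standard facts on Gaussian variables (Davidson and Szarek 2001; Vershynin 2018).

- **(G1)** If $s\ge16j$, an $s\times j$ standard Gaussian matrix has least singular value at least $\sqrt s/2$, except with probability $e^{-s/32}$.
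- **(G2)** Let $\gamma^1,\dots,\gamma^s$ be independent standard Gaussian vectors, $u$ a fixed vector and $t\le1$. Any given coordinate of $s^{-1}\sum_k\langle\gamma^k,u\rangle\gamma^k-u$ has modulus at most $t|u|$, except with probability $2e^{-\Omega(st^2)}$.
- **(G3)** If a closed set has standard Gaussian measure at least $1/2$, the points at distance more than 3 from it have measure at most $e^{-9/2}$.

Let $\mathcal X\subset\mathbb R^N$ be a subspace with its own scalar product and norm $\|\cdot\|$. Let $\Sigma$ be the covariance matrix of the standard Gaussian vector of $\mathcal X$. Thus $\Sigma[a]$ is the squared norm of the functional $\langle a,\cdot\rangle$ on $\mathcal X$.

Let $B$ be a matrix whose $j$ rows are linearly independent as functionals on $\mathcal X$, and put
$$\mathcal Y=\{x\in\mathcal X: Bx=0\}.$$
Let $q(v)$ be the solution of $Bq=v$ of least norm in $\mathcal X$, and let $d(a)$ be the norm of $\langle a,\cdot\rangle$ on $\mathcal Y$. A *sample* is a matrix $\Xi$ whose $s>j$ columns are independent standard Gaussian vectors of $\mathcal X$.

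The first lemma produces an exactly Gaussian vector with mean $q(v)$, although $q(v)$ itself is never computed.

**LEMMA 2.1.** *Let $\sigma>0$. Let $u\in\mathbb R^s$ be a unit vector that depends on $\Xi$ only through $B\Xi$ and satisfies $\sigma B\Xi u=v$. Then*
$$\sigma\Xi u=q(v)+\sigma\zeta,$$
*where, conditionally on $B\Xi$, the vector $\zeta$ is standard Gaussian in $\mathcal Y$.*

*Proof.* Each column $\xi$ is the sum of $q(B\xi)$ and its projection on $\mathcal Y$. These projections are independent standard Gaussian vectors of $\mathcal Y$, independent of $B\Xi$. A combination of them with a unit vector of coefficients is again standard Gaussian. ∎

A sample also gives approximate coordinates of a vector $a$. Put
$$z^0=\arg\min_z|\Xi^T(a-B^Tz)|,\qquad r=s^{-1/2}|\Xi^T(a-B^Tz^0)|.\tag{2.1}$$
Let $e_1,\dots,e_j$ be an orthonormal basis of the span of the rows of $B$, regarded as functionals on $\mathcal X$. Let $\Gamma$ be the $s\times j$ matrix of their values on the columns of $\Xi$. It is standard Gaussian.

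**LEMMA 2.2.** *If $d(a)=0$, then almost surely $r=0$ and $a=B^Tz^0$ on $\mathcal X$. Otherwise, as functionals on $\mathcal X$,*
$$a-B^Tz^0=d(a)\Big(e-\sum_i\chi_ie_i\Big),$$
*where $e$ is a unit functional orthogonal to all $e_i$. Given $\Gamma$, the vector $\chi$ is centred Gaussian with covariance $(\Gamma^T\Gamma)^{-1}$. The variable $sr^2/d(a)^2$ is chi-square with $s-j$ degrees of freedom.*

*Proof.* Write $a$ as $d(a)e$ plus a combination of the $e_i$. Least squares fits that combination exactly. What remains is the regression on $\Gamma$ of the values of $d(a)e$, and these are independent of $\Gamma$. ∎

The last lemma will justify the serious steps.

**LEMMA 2.3.** *Let $\phi$ be convex, $\kappa>0$, $\sigma=\kappa/7$, $\theta=N^{-1/2}$ and $\nu=\theta\sigma$. Let $\zeta$ and $\zeta'$ be standard Gaussian in subspaces $\mathcal Y\subset\mathcal Y'$ carrying the same scalar product. Put $\bar x^+=(1-\theta)\bar x+\theta y$. Suppose that*

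1. *$P\{\phi(\bar x+\nu\zeta')>t\}\le1/8$;*
2. *with probability at least $0.99$, some linearization $m$ of $\phi$ at $\bar x^++\nu\zeta$ satisfies $m(y)\le-\kappa\,d(\nabla m)$.*

*Then $P\{\phi(\bar x^++\nu\zeta)>(1-\theta)t\}\le1/8$.*

*Proof.* Write $\zeta'=\zeta+\zeta''$ with $\zeta''$ symmetric and independent of $\zeta$. If $\phi(\bar x+\nu\zeta)>t$, convexity gives the same inequality for at least one of $\zeta\pm\zeta''$. Hence $K=\{\zeta\in\mathcal Y:\phi(\bar x+\nu\zeta)\le t\}$ has measure at least $3/4$.

Use (G3) and Markov's inequality. Outside an event of probability $e^{-9/2}+1/16+0.01<1/8$, we have $\operatorname{dist}(\zeta,K)\le3$ and $\|\zeta\|\le4\sqrt N$, and a linearization $m$ as in (2) exists. With $d=d(\nabla m)$,
$$m(\bar x+\nu\zeta)\le t+3\theta\sigma d,\qquad m(y+\nu\zeta)\le-\kappa d+4\sigma d.$$
Combining these with weights $1-\theta$ and $\theta$ gives $\phi(\bar x^++\nu\zeta)=m(\bar x^++\nu\zeta)\le(1-\theta)t$. ∎

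## 3. THE ALGORITHM

The algorithm seeks a point with $\phi(x)\le\varepsilon$, where $\phi$ is convex. In sec. 6, $\phi$ will be the distance function of the method of centres. Let
$$S=\{x:|x|\le1,\ \phi(x)\le0\}.$$
The parameters are
$$c=10^{-12},\qquad\kappa=\sqrt c/2,\qquad\sigma=\kappa/7,\qquad\theta=N^{-1/2},$$
$$b=\lceil N^{1/4}\rceil,\qquad n=\lceil N^{3/4}\rceil,\qquad J=\lceil C_1L\rceil,\qquad s=\lceil C_2bL\rceil,$$
where the absolute constants $C_1$, and then $C_2$, are taken large enough.

**Cuts and multipliers.** A *cut* is an affine function $\ell_i(x)=\langle a_i,x\rangle+\beta_i$ that is nonnegative on $S$. Each stored cut has a multiplier $\lambda_i$ and a quadratic penalty $\psi_i$, initially $\psi_i(t)=(t-1)^2/2$.

We call $w_i=\psi_i''$ the *weight* of the cut. Its *gap* is $\tau_i-\lambda_i$, where $\tau_i$ minimizes $\psi_i$. Put $\rho(w)=w^{-1/4}/8$. To *check* a cut means to compute its gap and, if the gap is at least $\rho(w_i)$, to *promote* the cut by setting
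$$\psi_i(t)\leftarrow\psi_i(t)+\tfrac{15}2w_i(t-\lambda_i)^2.\tag{3.1}$$
This multiplies the weight by 16 and divides the gap by 16.

**The metric.** The run is divided into *blocks*. Between blocks, let $A$ have rows $a_i$ and let $W=\operatorname{diag}(w_i)$. The algorithm keeps a matrix $R$ such that
$$A^T\lambda=0,\qquad A^TR=I,\qquad H=R^TWR,\qquad (Rg)_i^2\le cH[g]\quad\text{for all }i,g.\tag{3.2}$$
Its potential is
$$V=\sum_i\big(\lambda_i\beta_i+\psi_i(\lambda_i)\big).$$

It also keeps a point $\bar x$ and a matrix $E$ with at most $n$ independent rows. In the notation of sec. 2 we take $\mathcal X=\{x:Ex=0\}$, with the scalar product defined by $H^{-1}$. The projector on $\mathcal X$ and the covariance are
$$\Pi=I-HE^T(EHE^T)^{-1}E,\qquad\Sigma=\Pi H.$$

A *fresh pair* is $(\gamma,\xi)$, where $\gamma$ is a new standard Gaussian vector and $\xi=R^TW^{1/2}\gamma$. The vectors $\Pi\xi$ of $s$ fresh pairs form a *fresh sample*. The matrices $R,W,H,E$ stay fixed during a block, even when some weights change.

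**The subproblem.** Cuts present at the start of a block are *old*, and a superscript 0 marks their data at that time. Cuts added during the block form the *bundle*. Each bundle cut has a coordinate vector $z_j\in\mathbb R^b$, and we write $\hat a_j=(a_j,z_j)$. Put
$$x^0=-R^T\big(\beta_i+(\psi_i^0)'(\lambda_i^0)\big)_{i\text{ old}},\qquad Q_0[p,z]=4(H-\Sigma)[p]+4|z|^2,$$
$$F(p,z)=V^0+\langle x^0,p\rangle+\tfrac12Q_0[p,z]+\sum_{i\text{ old}}(\psi_i-\psi_i^0)\big(\lambda_i^0-(Rp)_i\big).$$
The bundle multipliers solve
$$\text{minimize}\quad F\Big(\sum_j\lambda_j\hat a_j\Big)+\sum_j\big(\lambda_j\beta_j+\psi_j(\lambda_j)\big).\tag{3.3}$$
Let $\hat p=(p,z)=\sum_j\lambda_j\hat a_j$ be the aggregate at the solution. The old multipliers are then defined as $\lambda_i=\lambda_i^0-(Rp)_i$, and are computed only when checked.

Let $Q$ be the current Hessian of $F$, and define
$$D(\hat a)=\min_\mu\Big\{Q\Big[\hat a-\sum_j\mu_j\hat a_j\Big]+\sum_jw_j\mu_j^2\Big\}.\tag{3.4}$$

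**Step 0 (Initialization).** Store $1/(2c)$ copies of each of the $2N$ cuts $1\pm x_k$, all with multiplier 1. For each copy of $1\pm x_k$ put $(Rg)_i=\pm cg_k$. Then (3.2) holds with $H=cI$, and $V=N/c$. Let $E$ be empty and $\bar x=0$.

**Step 1 (Opening a block).** Let the bundle and $B$ be empty, and compute $x^0$.

**Step 2 (Direction finding).** Solve (3.3) and put $(y,v)=\nabla F(\hat p)$. If $B$ has $j$ rows, only the first $j$ entries of $v=4z$ can be nonzero, and we identify $v$ with them. The *centre* is $y^c=y+q(v)$. It is not computed at this step.

**Step 3 (Trials).** Do the following at most $J$ times.

(a) Take a fresh sample $\Xi$. From $B\Xi$ find a unit vector $u$ with $\sigma B\Xi u=v$, and put
$$x=(1-\theta)\bar x+\theta(y+\sigma\Xi u).$$

(b) Obtain a linearization $m$ of $\phi$ at $x$. If $\phi(x)\le\varepsilon$, stop and return $x$.

(c) Let $e_x=x/|x|$, or a fixed unit vector if $x=0$. Examine in turn the three cuts $-m$ and $1\pm\langle e_x,\cdot\rangle$. To examine $\langle a,\cdot\rangle+\beta$, compute $z^0$ and $r$ by (2.1) from a fresh sample, and put $\hat a=(a,z(a))$ with $z(a)=(z^0,r,0,\dots,0)$. Go to Step 4 if
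$$\beta+\langle a,y\rangle+\langle z(a),v\rangle\le\sqrt{c\,D(\hat a)}.\tag{3.5}$$

If no cut passes (3.5) in $J$ trials, go to Step 5.

**Step 4 (Null step).** If $r>0$, append the row $(a-B^Tz^0)/r$ to $B$. Multiply $(\hat a,\beta)$ by a positive number so that $D(\hat a)=c$. Increase $\beta$ until the left side of (3.5) equals $c$. Add the cut to the bundle and solve (3.3).

If the bundle has $b$ cuts, or $Q_0[\hat p]>b$, go to Step 6. Otherwise take $s$ fresh pairs and form the estimate
$$s^{-1}\sum_k\langle\xi^k,p\rangle\gamma^k\tag{3.6}$$
of $W^{1/2}Rp$. Check the bundle cuts, the old cuts already promoted in this block, and the old cuts whose entry in (3.6) has modulus at least $3/64$. Go to Step 2.

**Step 5 (Serious step).** Compute $y^c$ and replace $\bar x$ by $(1-\theta)\bar x+\theta y^c$.

**Step 6 (Updating the metric).** Check every cut. Let $G$ have the bundle vectors $a_j$ as its rows, and put
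$$H'=(H^{-1}+G^TG)^{-1},\qquad R'=\begin{pmatrix}R(I-G^TGH')\\GH'\end{pmatrix}.\tag{3.7}$$
Replace $R,H$ by $R',H'$ and append $G$ to $E$.

Next bring $W$ up to date. Each promotion of cut $i$ from weight $w$ in this block adds $15w\,R_iR_i^T$ to $H$, where $R_i^T$ is row $i$ of $R$. Add these terms in groups of at most $b$. Just before each group, append its vectors $H^{-1}R_i$ to $E$ as rows. Dependent rows of $E$ are always discarded.

**Step 7 (Resetting).** If $E$ exceeded $n$ rows in Step 6, at which point appending ceases, make $E$ empty and set $\bar x=0$. Go to Step 1.

If some step cannot be carried out, the algorithm stops with failure.

## 4. REMARKS ON THE ALGORITHM

Problem (3.3) plays the part of the dual direction finding subproblem of Kiwiel (1981). It has at most $b$ unknowns, and the older cuts influence it through the metric and the linear term. Formula (3.7) performs up to $b$ space dilations at once. Within a block, $H$ is never applied to a new subgradient.

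The trial point is a Gaussian perturbation of a point between $\bar x$ and the centre. The subgradient found there may be strongly correlated with the perturbation, and may then be useless as a cut at the centre. Lemma 2.3 shows that if this happens for most perturbations, a descent step is available instead. This is where function values enter.

Lemma 2.3 requires the perturbations to shrink from one serious step to the next, whereas promotions enlarge $H$. For this reason we remove from the perturbation every direction in which the metric has changed, and treat these directions exactly through $E$. A reset keeps $E$ small, at the price of about $\sqrt N$ further serious steps. The three main costs are then about $N^3/b$, $N^2n$ and $N^{7/2}/n$, and our parameters make each of them $N^{11/4}$.

Several ingredients have precedents.

- Describing a localization set by multipliers goes back to Burrell and Todd (1985).
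- Delayed updates and fast rectangular multiplication are used by Cohen, Lee and Song (2019) and by Jiang et al. (2020). The former also control coordinatewise deviations by a steep penalty.
- Sketches that detect large coordinate changes appear in van den Brand et al. (2020).
- Representing a covariance by samples is the idea of the ensemble Kalman filter (Evensen 1994).
- Random smoothing is used by Duchi, Bartlett and Wainwright (2012), among others.
- Evaluating between an incumbent and an auxiliary point comes from Nesterov (1983). Obozov and Gasnikov (2026) combine this with cutting planes for smooth functions, obtaining either descent or a cut.

## 5. CONVERGENCE

**THEOREM 5.1.** *Let $\phi$ be convex and 1-Lipschitz on $\mathbb R^N$, let $\varepsilon,\delta\in(0,1/2]$, and let $S$ contain a ball of radius $\varepsilon$. With probability at least $1-\delta$ the algorithm returns a point with $\phi(x)\le\varepsilon$ after $O(NL)$ null steps and promotions and $O(N^{3/4}L^2)$ serious steps and blocks. In particular it makes $O(NL^3)$ evaluations.*

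*Proof.* An *iteration* is one execution of Step 3. We consider the first $C_0NL^2$ iterations. The bounds in (B)–(F) have constants independent of $C_0,C_1,C_2$, so for large $C_0$ they show that the run ends earlier.

**(A) The random events.** By Lemma 2.1, the trial points of an iteration have the form
$$x=(1-\theta)\bar x+\theta y^c+\nu\zeta,\qquad\nu=\theta\sigma,$$
where each $\zeta$ is standard Gaussian in $\mathcal Y$, given the past. Call $\zeta$ *good* if, for some linearization at $x$, all three cuts $\ell$ of Step 3(c) satisfy
$$\ell(y^c)\ge\kappa\,d(\nabla\ell).\tag{5.1}$$

In each block let $e_1,e_2,\dots$ be obtained by exact Gram–Schmidt orthogonalization of the rows of $B$ on $\mathcal X$. With probability at least $1-\delta$, all the following statements hold.

1. Every matrix $\Gamma$ of a fresh sample has least singular value at least $\sqrt s/2$.
2. Every examination gives $0.95\,d(a)\le r\le1.05\,d(a)$.
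3. In each block, the matrix whose rows are the vectors $\chi$ of all examinations, padded with zeros, has norm at most $0.1$.
4. Every examination gives $|\sum_i\chi_ie_i(q(v))|\le\kappa\|q(v)\|/\sqrt{8b}$.
5. Every entry of (3.6) has error at most $|W^{1/2}Rp|/(64\sqrt b)$.
6. No iteration with $P\{\zeta\text{ is good}\}<0.99$ draws $J$ good vectors.
7. No iteration with $P\{\phi(x)\le\varepsilon\}\ge7/8$ draws $J$ points with $\phi(x)>\varepsilon$.

Indeed, each instance of (1), (2), (4) or (5) fails with probability $O(e^{-\Omega(s/b)})$, by (G1), (G2), Lemma 2.2 and the usual Gaussian and chi-square tail bounds. Each instance of (6) or (7) fails with probability at most $0.99^J$.

For (3), a block has at most $M=3J(b+1)$ examinations. Replace $\chi$ by zero whenever (1) fails. For a fixed unit vector $u\in\mathbb R^b$, Lemma 2.2 then shows that the conditional expectation of $\exp(s\langle\chi,u\rangle^2/16)$, given the past, is at most $\sqrt2$. Hence
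$$P\Big\{\sum\langle\chi,u\rangle^2>1/400\Big\}\le2^{M/2}e^{-s/6400}.$$
A $1/2$-net of the unit sphere with at most $5^b$ points gives (3). A union bound over all instances finishes the argument when $C_1$ and $C_2$ are large.

From now on we assume (1)–(7).

**(B) Accuracy of the subproblem.** In the basis $e_i$, the matrix $B$ has the form $\Delta(I-X)$. Here $\Delta$ is diagonal with entries $d(a)/r$, and $X$ is a submatrix of the matrix in (3). The squared singular values of $B$ in this basis therefore lie in $[1/2,2]$.

Every bundle cut satisfies $a_j=B^Tz_j$ on $\mathcal X$. So every linear combination $(p,z)$ of the $\hat a_j$ satisfies $\frac12|z|^2\le\Sigma[p]\le2|z|^2$, and
$$2H[p]\le Q_0[p,z]\le8H[p].\tag{5.2}$$
With the current weights it follows that
$$Q[p,z]=Q_0[p,z]+\sum_{i\text{ old}}(w_i-w_i^0)(Rp)_i^2\ \ge\ \sum_{i\text{ old}}w_i(Rp)_i^2.\tag{5.3}$$

At Step 3 we have $|v|^2\le4Q_0[\hat p]\le4b$, so $\|q(v)\|^2\le8b$. By (1), the least singular value of $B\Xi$ is at least $\sqrt s/4$. The shortest solution of $\sigma B\Xi u=v$ therefore has length at most $8\sqrt{b/s}/\sigma<1$. Adding a vector from the kernel of $B\Xi$ gives the unit vector required in Step 3(a).

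The coordinate in which $z(a)$ has the entry $r$ vanishes for all bundle cuts. Thus
$$D(\hat a)\ge4r^2\ge d(a)^2.$$
The scaling in Step 4 is possible. Indeed $a\ne0$, since a zero subgradient would have caused a stop. If $d(a)>0$, the last inequality gives $D(\hat a)>0$. If $d(a)=0$, then (5.2) extends to combinations that include $\hat a$, and again $D(\hat a)>0$.

By Lemma 2.2 and (4),
$$|\langle a,q(v)\rangle-\langle z(a),v\rangle|=|\langle a-B^Tz^0,q(v)\rangle|\le\kappa\,d(a).$$
Since $\sqrt c=2\kappa$, **every cut that fails (3.5) satisfies (5.1).**

**(C) The multipliers stay positive.** Consider a null step, and let $t$ be the multiplier of the new cut. Minimizing (3.3) over the other multipliers gives the previous optimal value plus
$$ct+\tfrac12ct^2+\tfrac12(t-1)^2.$$
The minimizer is $t=(1-c)/(1+c)$. The optimal value rises by at most $3c/2$, as the choice $t=1$ shows.

By (3.4) and (5.3), the changes in the other multipliers, old ones included, satisfy $\sum_iw_i(\Delta\lambda_i)^2\le ct^2$. Hence $|\Delta\lambda_i|\le\rho(w_i)/2$. A promotion changes neither the solution nor the optimal value of (3.3).

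We claim that every gap is at most $\frac32\rho(w_i)$ before a null step, and hence at most $2\rho(w_i)$ after it. There are three cases.

- A new cut has gap $2c/(1+c)<\rho(1)$.
- A cut with gap at most $2\rho(w_i)$ has, after being checked, a gap below its current threshold. In particular this holds for every cut at the start of a block.
- Suppose that an old cut is left unchecked in Step 4. Then $|W^{1/2}Rp|^2\le b/2$ by (5.2), and (5) gives $\sqrt{w_i}\,|(Rp)_i|<1/16$. Its multiplier has therefore moved by less than $\rho(w_i)/2$ since the start of the block.

The claim follows by induction. A promotion from weight $w$ lowers $\tau_i$ by at most $2\rho(w)$. Hence at all times
$$\lambda_i\ge1-2\sum_{k\ge0}\rho(16^k)=\tfrac12.\tag{5.4}$$

**(D) The invariants and the potential.** We verify that Step 6 restores (3.2). The identities $A^T\lambda=0$ and $A^TR=I$ follow from the definitions. Next,
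$$H'[g]=\min_\mu\{H[g-G^T\mu]+|\mu|^2\},\tag{5.5}$$
with minimizer $\mu=GH'g$. So $H'=R'^TW'R'$, where $W'$ consists of the old weights at the start of the block and unit weights for the bundle.

For an old cut, $(R'g)_i^2\le cH[g-G^T\mu]\le cH'[g]$. For a bundle cut, comparison of (5.5) with (3.4) at the time of its insertion gives $H'[a_j]\le c$. Hence $(R'g)_j^2=\langle H'a_j,g\rangle^2\le cH'[g]$. Updating the weights only increases $H$, so (3.2) holds.

Now interrupt the run after any number $k$ of null steps, and close the current block by Step 6. The objective of (3.3) exceeds $V$ by $\frac12(Q_0[\hat p]-H[p])$, which is at least $\frac14Q_0[\hat p]$ by (5.2). Summing over blocks and using (C), we get
$$V+\tfrac14\sum_{\text{blocks}}Q_0[\hat p]\le V_k:=N/c+2ck,\tag{5.6}$$
where $\hat p$ is the last aggregate of each block.

For $x\in S$, (3.2) and (5.4) give $\sum\lambda_i\beta_i=\sum\lambda_i\ell_i(x)\ge0$. A promotion from weight $w$ raises $\min\psi_i$ by at least $\frac{15}{32}w\rho(w)^2>\sqrt w/137$. Consequently
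$$\sum_{\text{promotions}}\sqrt w\le137V_k,\qquad\sum_i\ell_i(x)\le2V_k\quad(x\in S).\tag{5.7}$$
Moreover, at most $4V_k/b$ blocks end with $Q_0[\hat p]>b$.

**(E) The number of null steps.** Consider a block with $k'$ bundle cuts, of which $k''$ are not promoted during the block. Let $\hat G$ have rows $\hat a_j$, and let $Q$ be the last Hessian in the block. Take the principal submatrix of $I+\hat GQ\hat G^T$ that belongs to the unpromoted cuts.

Its successive Schur complements are $1+\min_\mu\{Q[\hat a_j-\sum\mu_l\hat a_l]+|\mu|^2\}$, where $l$ runs over the earlier unpromoted cuts. Each is at least $1+c$, because $Q$ has only grown and fewer variables are allowed than in (3.4). Hence
$$\ln\det(I+\hat GQ\hat G^T)\ge k''\ln(1+c).$$

By (3.2) and (5.2), promotion of an old cut from weight $w$ raises the left side by at most $\ln(1+15cw)\le4\sqrt{cw}$. Also, by (5.2),
$$\ln\frac{\det H}{\det H'}=\ln\det(I+GHG^T)\ge\tfrac18\ln\det(I+\hat GQ_0\hat G^T).$$
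Finally, by (D), each promotion raises $\ln\det H$ in Step 6 by at most $4\sqrt{cw}$. Since $k'-k''$ is at most the number of promotions of bundle cuts, the block lowers $\ln\det H$ by at least
$$ck'/9-5\sum_{\text{its promotions}}\sqrt{cw}.$$
Summing over blocks and using (5.7), we obtain
$$\ln\det H\le-ck/10+700N/\sqrt c.\tag{5.8}$$

On the other hand, let $|g|=1$, and choose $x,x'\in S$ with $\langle g,x-x'\rangle=2\varepsilon$. By (3.2) and (5.7),
$$2\varepsilon=\sum_i(Rg)_i\big(\ell_i(x)-\ell_i(x')\big)\le4V_k\sqrt{H[g]}.$$
Thus $\ln\det H\ge-2N\ln(2V_k/\varepsilon)$. With (5.8) this gives $k=O(NL)$, and then (5.7) gives $O(NL)$ promotions.

**(F) The number of serious steps.** Each row appended to $E$ comes from a null step or a promotion. So there are $O(N^{1/4}L)$ resets.

Between two resets the subspaces $\mathcal Y$ decrease, and their scalar product does not change. Within a block this is clear. In Step 6, the first update changes $H^{-1}$ by $G^TG$, which vanishes when $Gx=0$. By the Woodbury formula, each later update changes $H^{-1}$ by a form that vanishes on the kernel of the rows just appended to $E$.

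At a serious step all $J$ vectors $\zeta$ were good, by (B). By (6), the probability that $\zeta$ is good is therefore at least $0.99$.

Consider the first serious step after a reset or after Step 0, so that $\bar x=0$. If $\zeta$ is good, the two ball cuts give $|\langle e_x,y^c\rangle|+\kappa d(e_x)\le1$. If also $\|\zeta\|\le4\sqrt N$, then
$$|x|=\langle e_x,x\rangle\le\theta|\langle e_x,y^c\rangle|+4\sigma d(e_x)\le1.$$
Since $S$ is nonempty and $\phi$ is 1-Lipschitz, this implies $\phi(x)\le2$. Hence $P\{\phi(x)>2\}\le1/8$ at this iteration.

By Lemma 2.3 and induction, at the $i$th serious step after the reset,
$$P\{\phi(x)>2(1-\theta)^{i-1}\}\le1/8.$$
By (7), such a step can occur only if $2(1-\theta)^{i-1}>\varepsilon$. There are thus $O(\sqrt NL)$ serious steps between resets, and $O(N^{3/4}L^2)$ in all.

A block ends with a serious step, with $b$ null steps, or with $Q_0[\hat p]>b$. So there are $O(N^{3/4}L^2)$ blocks. No step fails, by (B), and therefore the run ends at Step 3(b). ∎

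**Remark 5.2.** The subroutine may return any subgradient, and its choice may depend on all previous trial points.

## 6. ARITHMETIC COST

**THEOREM 6.1.** *Fix $\eta>0$. Under the assumptions of Theorem 5.1, and on the event of its proof, the algorithm can be carried out in $O(N^{11/4+\eta}L^5)$ operations besides the evaluations.*

*Proof.* By Theorem 5.1 at most $T=O(NL)$ cuts are ever stored.

**(A) Fresh pairs.** Keep a standard Gaussian matrix $\Omega$ with $T$ rows and $\max(N,s)=O(NL)$ columns, together with the product $R^TW^{1/2}\Omega$. Here $R$ is padded with zero rows. Each column is used once. Unused columns affect no decision, so they remain independent of the run. When fewer than $s$ remain, draw a new $\Omega$ and recompute the product.

The run uses $O(NL^3s)=O(N^{5/4}L^4)$ columns. By (M1), each costs $O(N^{1.38}L)$ on average. The total is $O(N^{2.63}L^5)$.

**(B) Steps 1 and 5–7.** Update (3.7), and each group of promotions, changes $R$, $W^{1/2}R$, $H$ and $H^{-1}$ by matrices of rank at most $b$. By the Woodbury formula, computing and applying these changes takes a bounded number of $b\times b$ inversions and of products with one dimension at most $b$ and the others $O(NL)$. The same holds for updating $R^TW^{1/2}\Omega$. By (M2), one such update costs $O(N^{2+\eta}L^2)$.

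We also keep $HE^T$ and $(EHE^T)^{-1}$. Once $H$ has been applied to the new rows by (M2), updating these matrices and discarding dependent rows costs $O(Nnb)=O(N^2)$ in ordinary arithmetic.

In Step 5 we have $q(v)=\Sigma B^T(B\Sigma B^T)^{-1}v$, which costs no more than one update. Computing $x^0$ and checking all cuts costs $O(NT)$ per block.

There are $O(N^{3/4}L^2)$ blocks and groups. The total is $O(N^{11/4+\eta}L^4)$.

**(C) Steps 2–4.** Each of $\Pi$, $\Pi^T$ and $H-\Sigma$ can be applied to a vector in $O(Nn)$ operations. We never project a whole sample. Instead we store $\Pi^T$ applied to each row of $B$, apply $\Pi^T$ to each examined vector, and apply $\Pi$ to the single combination needed in Step 3(a).

The products with a sample and the least squares problems cost $O(Nbs)$. Suppose that $k$ promotions have occurred in the current block. Applying $Q$ or evaluating $\nabla F$ then costs $O(N(n+k))$. We keep the matrix $\hat GQ\hat G^T$, which costs $O(Nb)$ to update per promotion. Solving (3.3) or (3.4) takes a further $O(Nb+b^3)$ operations.

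One trial therefore costs $O(N^{7/4}L+Nk)$. There are $O(NL^3)$ trials, so the first term contributes $O(N^{11/4}L^4)$. A block has $O(bL)$ trials and the run has $O(NL)$ promotions, so the second term contributes $O(N^{9/4}L^2)$.

The estimate (3.6) costs $O(Ts)$ per null step. By statement (5) in the proof of Theorem 5.1, it selects only entries of $W^{1/2}Rp$ of modulus at least $1/32$. There are $O(b)$ of these, and each check costs $O(N)$. These costs are within the stated bound. ∎

**THEOREM 6.2.** *Let $f,h:\mathbb R^N\to\mathbb R$ be convex and 1-Lipschitz, with exact values and subgradients available. Suppose that $f^*=\min\{f(x):h(x)\le0\}$ is attained at a point $x^*$ with $|x^*|\le1/2$. Let $\varepsilon,\delta\in(0,1/2]$, put $L=\ln(N/(\varepsilon\delta))$, and fix $\eta>0$. A randomized algorithm using $O(NL^4)$ evaluations and $O(N^{11/4+\eta}L^6)$ operations returns, with probability at least $1-\delta$, a point with $f(x)\le f^*+\varepsilon$ and $h(x)\le\varepsilon$.*

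*Proof.* Put $\varepsilon'=\varepsilon/3$, and consider the distance function
$$\phi_t(x)=\max\{f(x)-t,\ h(x)\}-\varepsilon'.$$
If $t\ge f^*$, the corresponding set $S$ contains the ball of radius $\varepsilon'$ about $x^*$.

Run the algorithm on $\phi_t$ with accuracy $\varepsilon'$, and cut the run off at the bounds of Theorems 5.1 and 6.1. Any returned point satisfies $f\le t+2\varepsilon'$ and $h\le2\varepsilon'$. If $t\ge f^*$, a point is returned except with the prescribed failure probability.

We have $|f^*-f(0)|\le1/2$. Make one run with $t=f(0)+1/2$, and then bisect the interval $[f(0)-1/2,\,f(0)+1/2]$. Lower its upper end when a point is returned, and raise its lower end otherwise. After $O(L)$ runs its length is at most $\varepsilon'$.

Divide $\delta$ equally among the runs, which changes $L$ only by a constant factor. With probability at least $1-\delta$, the first run succeeds and the lower end never exceeds $f^*$. The last returned point then satisfies $f\le f^*+3\varepsilon'$ and $h\le2\varepsilon'$. ∎

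**Remark 6.3.** Suppose that a point $\tilde x$ is known with $|\tilde x|\le1$ and $h(\tilde x)\le-r<0$. Then $(rx+\varepsilon\tilde x)/(r+\varepsilon)$ is feasible, and its objective error is at most $\varepsilon+2\varepsilon/r$. Unlike the algorithm of Kiwiel (1981), ours evaluates $f$ at infeasible points.

**Remark 6.4.** The constants were chosen to simplify the proofs. We report no numerical experiments, and we do not claim that the exponent $11/4$ is optimal.
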